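# Logarithmic Scheduling Dimension and Additive Sample Complexity of Scalar LPV Input-Output Models with a Quadratic Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability constraints on linear parameter-varying (LPV) input-output (IO) models leave the number of free coefficients unchanged, so it is unclear whether they make identification statistically easier. This paper shows that a quadratic certificate does, whereas stability alone gains at most logarithmic factors. The models considered are single-input single-output, have order $n$, and have a quadratic $\ell_2$-gain certificate with a fixed small-gain margin. Along any prescribed scheduling trajectory of length $N$, such a model is approximated in induced norm, within $\varepsilon$ times the certified gain, by a quadratically stable affine model with $O(\varepsilon^{-2}\log(2nN))$ scheduling variables. For $m$ operating points, $N\ge m+n$ samples, and normalized gain, input power and Gaussian noise, the minimax in-sample mean-square simulation error is $\min\{\sqrt{(m+n)/N},\,mn/N\}$ up to logarithmic factors. For models that are only known to be stable with the same gain, it is $\min\{1,mn/N\}$ up to logarithmic factors. For closed-loop equation-error data, a semidefinite program attains the square-root rate in prediction error, with logarithmic dependence on the size of the coefficients and signals.

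## I. Introduction

LPV models describe nonlinear and time-varying behavior by linear equations whose coefficients depend on a measured scheduling signal $\rho$. This flexibility is expensive. An LPV-IO model of order $n$, with $m$ basis functions per coefficient, has on the order of $mn$ parameters.

Stability of an identified model can now be ensured by construction. Kon *et al.* [1] showed that the coefficient functions of every quadratically stable (QS) LPV-IO model are affine images of functions with values in a unit ball, and extended this to dissipative models in [2]. These model sets have nonempty interior, so a parameter count suggests that the constraint saves no data. The restriction to quadratic certificates then appears to be only a source of conservatism.

Finite-sample results do not settle whether this is so. The bound in [3] grows with the number of scheduling variables, an $H_2$ norm and the input energy, and the bounds for switched systems in [4] count all parameters. Alternatively, the number of scheduling variables can be reduced, by principal component analysis (PCA) [5], neural networks [6] or balanced truncation [7]; see [8] for a comparison. However, data-based reductions can lose stability [8], and truncation bounds depend on the decay of model-specific singular values.

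In this paper, the unit ball of [1], [2] is shown to make the model compressible by random projection. The closest precedent is static: $m\times n$ matrices with a bounded Hilbert-space factorization can be learned from a number of entries proportional to $m+n$ [9]. The difficulty for LPV-IO models is that the error has to be small for all inputs, and that it circulates in a time-varying feedback loop that has to remain stable.

The main contribution is a determination, up to logarithmic factors, of the statistical value of a quadratic certificate for scalar LPV-IO models. It has the following parts.

- **C1)** For models with a quadratic gain certificate and a fixed margin, a reduction to logarithmically many scheduling variables. It preserves QS for all scheduling signals and is accurate along prescribed trajectories (Section IV).
- **C2)** For the same models, an in-sample bound of order $\sqrt{(m+n)/N}\log^2N$ for output-error least squares, without excitation conditions (Section V-A).
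- **C3)** Lower bounds showing that this rate is sharp up to logarithms until the parametric rate $mn/N$ takes over. The rate fails for merely stable IO models and for QS state-space models (Sections V-B and V-C).
- **C4)** For equation-error data with bounded coefficients and signal power, the same dependence on $m+n$ in closed loop. It is attained by a convex estimator and, without any margin, by a nonconvex one (Section V-D).

*Notation.* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. $\|\cdot\|$ is the $\ell_2$ norm of a signal, by default on $\{0,\dots,N-1\}$, or the induced norm. Convolution is written $*$, and $\mathrm j^2=-1$. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

The models considered have scalar input and output, start at rest, and satisfy

$$
y_k=-\sum_{i=1}^{n}a_i(\rho_k)y_{k-i}+\sum_{i=0}^{n}b_i(\rho_k)u_{k-i}=\theta(\rho_k)^\top z_k. \tag{1}
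$$

Here $x_k=(y_{k-1},\dots,y_{k-n},u_{k-1},\dots,u_{k-n})$ is the state, $z_k=(x_k,u_k)\in\mathbb R^d$ with $d=2n+1$, and $\theta$ is continuous on a compact scheduling set $\mathbb P$. The response to given $u$ and $\rho$ is denoted by $y_\theta$.

The model is *stable* if its free responses tend to zero for every scheduling signal. It is *QS* if one positive definite quadratic form in $x$ strictly decreases, for all $x\neq0$ and all $\rho$, when $u=0$. It has *$r$ scheduling variables* if

$$
\theta(\rho)=\theta_0+\sum_{l=1}^r\zeta_l(\rho)\,t_l \tag{2}
$$

for vectors $\theta_0,t_l\in\mathbb R^d$ and scalar functions $\zeta_l$.

Two questions are addressed: how small $r$ can be in an accurate approximation of (1), and how many noisy samples are needed to estimate $y_\theta$.

## III. Quadratic Certificates for LPV-IO Models

Both answers rest on the small-gain structure found in [1], [2], which is used in the following form.

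**Definition 1.** Let $\Gamma>0$ and $0\le\gamma\le1$. A *$(\Gamma,\gamma)$-certificate* of (1) is a factorization

$$
\theta(\rho)=\theta_0+\alpha X^\top M(\rho),\qquad 0<\alpha\le1,\qquad |M(\rho)|\le\gamma,
$$

for which the time-invariant system

$$
y_k=\theta_0^\top z_k+\alpha w_k,\qquad \varphi_k=Xz_k \tag{3}
$$

is stable and satisfies, for all $w,u$ and on every horizon,

$$
\|y\|^2+\|\varphi\|^2\le\|w\|^2+\Gamma^2\|u\|^2. \tag{4}
$$

The number $1-\gamma$ is the *margin*.

Model (1) is obtained from (3) by the feedback $w_k=M(\rho_k)^\top\varphi_k$. A certificate remains valid if $X$ is replaced by $\tilde X=(X^\top X)^{1/2}$ and $M$ by $\tilde X^\dagger(\theta-\theta_0)/\alpha$. Hence $X$ can be taken square, and $M$ an affine function of $\theta$.

The next lemma relates Definition 1 to the usual matrix inequalities. It is essentially due to [1], [2], and is proved for completeness.

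**Lemma 2.**

a) *Let $V(x)=x^\top Px$ with $P\succ0$ satisfy*

$$
V(x_{k+1})+y_k^2<V(x_k)+\Gamma^2u_k^2 \tag{5}
$$

*along (1), for all $\rho_k$ and all $z_k\ne0$. Then (1) has a $(\Gamma,\gamma)$-certificate with $\gamma<1$. Every QS model satisfies (5) for some $P$ and $\Gamma$.*

b) *A model with a $(\Gamma,\gamma)$-certificate and $\gamma<1$ is QS and has $\ell_2$ gain at most $\Gamma$.*

*Proof.* a) Regard $y_k$ and $z_k$ as independent variables and complete the square:

$$
V(x_{k+1})+y_k^2=\alpha^{-2}(y_k-\theta_0^\top z_k)^2+Q(z_k),\qquad \alpha^{-2}=1+P_{11}.
$$

Condition (5) becomes

$$
\alpha^{-2}\big((\theta(\rho)-\theta_0)^\top z\big)^2<V(x)+\Gamma^2u^2-Q(z).
$$

The right side is thus $|Xz|^2$ for an invertible $X$. The function $M=X^{-\top}(\theta-\theta_0)/\alpha$ has norm below one, uniformly by compactness. Along (3),

$$
V(x_{k+1})+y_k^2+|\varphi_k|^2=V(x_k)+w_k^2+\Gamma^2u_k^2.
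$$

Summation gives (4), and setting $w=u=0$ gives stability of (3).

For a QS model, scale its Lyapunov function so that $V(x_k)-V(x_{k+1})-y_k^2\ge|x_k|^2$ when $u_k=0$. A large $\Gamma$ then absorbs the terms containing $u_k$.

b) The gain bound follows from (4) and $\|w\|\le\|\varphi\|$. The $H_\infty$ norm from $w$ to $\gamma\varphi$ is below one. The bounded real lemma therefore gives a positive definite quadratic $V$ with $V(x_{k+1})-V(x_k)<w_k^2-\gamma^2|\varphi_k|^2$ for $u=0$ and $x_k\ne0$. In feedback, the right side is nonpositive. ∎

## IV. Reduction of the Scheduling Dimension

In this section, $M(\rho)$ is compressed by a random matrix, which gives Contribution C1.

### A. Gaussian Estimates

Three known facts are used. Throughout, $S\in\mathbb R^{r\times d}$ has independent $\mathcal N(0,1/r)$ entries, and $E=S^\top S-I$.

- **F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $t$ with probability at most $e^{-t^2/2}$ [10].
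- **F2)** For fixed real unit vectors $v,v'$ and $0<t\le1$, $\Pr(|v^\top Ev'|>t)\le4e^{-crt^2}$. This is the Johnson–Lindenstrauss estimate [11], [12].
- **F3)** For $A_i\in\mathbb R^{N\times N}$ and independent standard Gaussians $g_i$, $\Pr(\|\sum g_iA_i\|>t)\le2Ne^{-t^2/(2\nu)}$, where $\nu=\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$ [13].

### B. The Reduced Model

Given a certificate with $\gamma<1$ and a tolerance $\varepsilon\in(0,1]$, put $\eta=\varepsilon(1-\gamma)^2/2$. Let $\zeta(\rho)$ be the point nearest to $SM(\rho)$ in the centered ball of radius $\gamma\sqrt{1+\eta}$. The reduced model is

$$
\theta_S(\rho)=\theta_0+\alpha(SX)^\top\zeta(\rho). \tag{6}
$$

It has order $n$ and $r$ scheduling variables.

**Theorem 3.** *Let (1) have a $(\Gamma,\gamma)$-certificate with $\gamma<1$. Fix a trajectory $\rho_0,\dots,\rho_{N-1}$ and $\delta\in(0,1)$, and let*

$$
r\ge\frac{C\log(8nN/\delta)}{\varepsilon^2(1-\gamma)^4}.
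$$

*With probability at least $1-\delta$, the following hold together.*

a) *Model (6) has a $((1+\varepsilon)\Gamma,(1+\gamma)/2)$-certificate. In particular, it is QS on all of $\mathbb P$.*

b) *$\zeta(\rho_k)=SM(\rho_k)$ for $0\le k<N$.*

c) *Along the fixed trajectory, $\|y_{\theta_S}-y_\theta\|\le\varepsilon\Gamma\|u\|$ for every input $u$.*

*Proof.* Put $p=\log(8nN/\delta)$, so that $r\ge Cp/\eta^2$. Let $\Phi(\omega)\in\mathbb C^{d\times2}$ be the frequency response of (3) from $(w,\Gamma u)$ to $\varphi$. By (4), $\|\Phi(\omega)\|\le1$.

*Step 1: preserving the certificate.* Each entry of $\Phi$ is a ratio of polynomials in $e^{-\mathrm j\omega}$, of degrees at most $2n$ and $n$. Its real and imaginary parts lie in $[-1,1]$. Unless constant, they take each value at most $4n$ times per period, so their total variation is at most $8n$. The curve $\Phi$ thus has length at most $32nd$, regardless of the pole locations. Consequently,

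$$
\mathcal V=\{\Phi(\omega)\xi:\ \omega\in\mathbb R,\ \xi\in\mathbb C^2,\ |\xi|\le1\}
$$

has a $1/(4d)$-net with at most $(2n)^C$ points.

Apply F2 to the real and imaginary parts of the net points, to all pairs of coordinate vectors, and to the vectors $M(\rho_k)$. With probability at least $1-\delta/2$,

$$
|v^*Ev|\le\eta/2\ \text{ on the net},\qquad\|E\|\le d\eta,\qquad|SM(\rho_k)|^2\le(1+\eta)\gamma^2.
$$

The last inequality is b). Passing from a net point to a point of $\mathcal V$ within distance $1/(4d)$ changes $v^*Ev$ by at most $\eta/2$. Hence

$$
|Sv|^2\le|v|^2+\eta\qquad\forall v\in\mathcal V. \tag{7}
$$

By (4), (7), Parseval's identity and causality, system (3) satisfies

$$
\|y\|^2+\|S\varphi\|^2\le(1+\eta)(\|w\|^2+\Gamma^2\|u\|^2)
$$

on every horizon. Replacing $(\alpha,X,M)$ by $(\alpha/\sqrt{1+\eta},\,SX,\,\sqrt{1+\eta}\,\zeta)$ therefore gives a $(\sqrt{1+\eta}\,\Gamma,(1+\eta)\gamma)$-certificate of (6). This proves a).

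*Step 2: the error in open loop.* Let $h$ be the filter given by either column of $\Phi$. For a $d\times d$ matrix $A$, let $\mathcal T(A)$ be the $N\times N$ matrix of the map

$$
\xi\mapsto\big(M(\rho_k)^\top A\,(h*\xi)_k\big)_{k<N}.
$$

Let $S'$ be an independent copy of $S$. The pair $U_\pm=(S\pm S')/\sqrt2$ has the same law as $(S,S')$, and $S^\top S-S'^\top S'=U_+^\top U_-+U_-^\top U_+$. Since $\mathcal T$ is linear, Jensen's inequality gives

$$
\mathbb E\|\mathcal T(E)\|^p\le2^p\,\mathbb E\|\mathcal T(S^\top S')\|^p.
$$

Write $\mathcal T(S^\top S')=\sum_{l,i}S_{li}D_iZ_l$. Here $D_i=\operatorname{diag}(M_i(\rho_k))_k$, and $Z_l$ is the Toeplitz matrix of the scalar filter $(S'h)_l$.

Let $\beta$ be the $H_\infty$ norm of $S'h$. A column of scalar filters and its transpose have the same $H_\infty$ norm. Thus both $\sum_lZ_l^\top Z_l$ and $\sum_lZ_lZ_l^\top$ are at most $\beta^2I$. Since $\sum_iD_i^2\preceq I$,

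$$
\sum_{l,i}D_iZ_lZ_l^\top D_i\preceq\beta^2I,\qquad\sum_{l,i}Z_l^\top D_i^2Z_l\preceq\beta^2I.
$$

Conditionally on $S'$, F3 applies with $\nu\le\beta^2/r$. Moreover, $\beta$ has median at most $\sqrt2$ by (7), and it is an $r^{-1/2}$-Lipschitz function of $\sqrt r\,S'$. Integrating the tails in F1 and F3 yields

$$
(\mathbb E\|\mathcal T(E)\|^p)^{1/p}\le C\sqrt{p/r}\,(\mathbb E\beta^p)^{1/p}\le C\sqrt{p/r}.
$$

By Markov's inequality, $\|\mathcal T(E)\|\le\eta$ for both columns, except with probability $2e^{-p}\le\delta/2$. On this event, every trajectory of (3) satisfies

$$
\|M^\top E\varphi\|\le\eta(\|w\|+\Gamma\|u\|). \tag{8}
$$

*Step 3: closing the loop.* Let primes denote the signals of (3) when it is operated as model (6). By b), $w'=M^\top\varphi'+e$ with $e=M^\top E\varphi'$. Inequalities (4) and (8) give $\|w'\|\le(\gamma+\eta)(\|w'\|+\Gamma\|u\|)$, so

$$
\|e\|\le\frac{\eta\,\Gamma\|u\|}{1-\gamma-\eta}.
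$$

The difference between the two trajectories solves (3) with $u=0$. Therefore $\|w'-w\|\le\gamma\|w'-w\|+\|e\|$, and

$$
\|y'-y\|\le\|w'-w\|\le\frac{\eta\,\Gamma\|u\|}{(1-\gamma)(1-\gamma-\eta)}\le\varepsilon\Gamma\|u\|.\qquad∎
$$

Theorem 3 requires no smoothness of the coefficient functions, no rate bound on $\rho$ and no decay of singular values. Replacing $\delta$ by $\delta/K$ makes one reduced model accurate on $K$ prescribed trajectories. This is the setting in which scheduling reduction is usually posed [5], [8].

**Remark 4.** Orthogonal projection, as in PCA, can need exponentially more variables. For $1\le i\le J=\lfloor(n-1)/2\rfloor$, the vectors $f_i=\sqrt{2/n}\,(\cos(2\pi it/n))_{t=1}^n$ are orthonormal. Consider

$$
y_k=n^{-1/2}M(\rho_k)^\top(u_{k-1},\dots,u_{k-n}),
$$

where, after $n$ initial samples, $M$ holds each value $\pm f_i/2$ for $n$ samples. This model has a $(2,\frac12)$-certificate with $\theta_0=0$ and $\alpha=\frac12$. By Theorem 3, $O(\log n)$ variables achieve any fixed accuracy.

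In contrast, an orthogonal projection $\Pi$ of rank at most $J/2$ has $f_i^\top\Pi f_i\le\frac12$ for some $i$. Replacing $M$ by $\Pi M$ changes the corresponding frozen response at frequency $2\pi i/n$ by at least $1/(4\sqrt2)$. A sinusoid of length $2n$ then shows that the induced error is at least $1/8$.

## V. Application to System Identification

In Sections V-A to V-C, the data are $\tilde y=y^\circ+v$, with $v$ white Gaussian noise of variance $\sigma^2$. The signals $u,\rho,y^\circ$ are deterministic, and $\|u\|^2\le N$. The coefficient functions belong to an $m$-dimensional linear space $\Psi$ that contains the constants. Throughout the section, $N\ge m+n$.

### A. Output-Error Least Squares

The training criterion and the simulation error are

$$
V_N(\theta)=\|\tilde y-y_\theta\|^2/N,\qquad L_N(\theta)=\|y^\circ-y_\theta\|^2/N.
$$

The next lemma counts responses without requiring a bound on the model coefficients.

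**Lemma 5.** *Let $F:\mathbb R^D\to\mathbb R^N$ have polynomial components of degree at most $2N$, and let $0<\varepsilon\le1$. The points of $F(\mathbb R^D)$ with norm at most $R$ can be partitioned into at most $(CN/\varepsilon)^{3D}$ sets of diameter at most $\varepsilon R$.*

*Proof.* Consider the $H\le CN^{3/2}/\varepsilon$ polynomials $F_k-i\varepsilon R/\sqrt N$, for integers $|i|\le\sqrt N/\varepsilon+1$. Two points in the ball that produce the same signs are within distance $\varepsilon R$. By Warren's theorem, in the form given in [14], $H\ge D$ polynomials of degree at most $q$ in $D$ variables have at most $(8eqH/D)^D$ sign patterns. If $H<D$, there are at most $3^D$. ∎

Combining this count with Theorem 3 gives Contribution C2.

**Theorem 6.** *Let $\mathcal Q$ consist of the models of order $n$, with coefficients in $\Psi$, that have a $(\Gamma,\gamma)$-certificate, where $\gamma<1$. For every $y^\circ$, every estimate $\hat\theta\in\mathcal Q$ and every fixed $\theta\in\mathcal Q$,*

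$$
\mathbb EL_N(\hat\theta)\le L_N(\theta)+\mathbb E\big[V_N(\hat\theta)-V_N(\theta)\big]+\frac{C\sigma\Gamma}{(1-\gamma)^2}\sqrt{\frac{m+n}{N}}\,\log^2N.
$$

*Proof.* Expanding the squares gives

$$
L_N(\hat\theta)-L_N(\theta)=V_N(\hat\theta)-V_N(\theta)+\tfrac2N\langle v,y_{\hat\theta}-y_\theta\rangle.
$$

It suffices to bound $\mathbb E\sup_{y\in\mathcal Y}\langle v,y\rangle$, where $\mathcal Y=\{y_\theta:\theta\in\mathcal Q\}$. This set lies in the ball of radius $R=\Gamma\sqrt N$.

Let $N^{-1/2}\le\varepsilon\le1$. By Theorem 3 with $\delta=\frac12$, each point of $\mathcal Y$ is within $\varepsilon R$ of the response of a model (2) with

$$
r=\big\lceil C\varepsilon^{-2}(1-\gamma)^{-4}\log N\big\rceil.
$$

By Theorem 3b), and since $M$ is affine in $\theta$, the functions $\zeta_l$ can be taken in $\Psi$. Such models have $D=(r+1)d+rm$ parameters. By induction on $k$, their responses are polynomials of degree at most $2N$ in these parameters. Lemma 5 therefore bounds the covering numbers of $\mathcal Y$:

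$$
\log\operatorname{cov}(\mathcal Y,3\varepsilon R)\le\frac{C(m+n)\log^2N}{\varepsilon^2(1-\gamma)^4}.
$$

Dudley's inequality [12], applied to an $a$-net of $\mathcal Y$, gives

$$
\mathbb E\sup_{y\in\mathcal Y}\langle v,y\rangle\le C\sigma\Big(a\sqrt N+\int_a^{3R}\sqrt{\log\operatorname{cov}(\mathcal Y,t)}\,dt\Big).
$$

For $a=3\Gamma$, this is at most $C\sigma R(1-\gamma)^{-2}\sqrt{m+n}\log^2N$. ∎

For a global minimizer of $V_N$, the middle term in Theorem 6 is nonpositive. The bound also covers local minimizers, through their training loss, and data-generating systems outside the model class.

### B. Models That Are Hard to Identify

For the lower bounds, let $\sigma=1$ and $\mathbb P=\{1,\dots,m\}$, with $\Psi$ the space of all functions on $\mathbb P$. Two classes of models of order $n$ are compared.

- $\mathcal Q$ contains the models with a $(2,\frac12)$-certificate.
- $\mathcal S\supseteq\mathcal Q$ contains the stable models with $\ell_2$ gain at most $2$ for every scheduling signal.

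The minimax error of a class $\mathcal C$ is

$$
\mathcal R(\mathcal C)=\sup_{\rho,\ \|u\|^2\le N}\ \inf_{\hat y}\ \sup_{\theta\in\mathcal C}\ \frac1N\mathbb E\|\hat y-y_\theta\|^2,
$$

where $\hat y$ is any estimate computed from $u$, $\rho$ and $\tilde y=y_\theta+v$.

Choose $m_0\le m$ and $n_0\le n$ with $D=m_0n_0<N$. For $s>0$ and a standard Gaussian matrix $G\in\mathbb R^{m_0\times n_0}$ with rows $G_i$, consider

$$
y=u+\Delta_Gy,\qquad(\Delta_Gy)_k=\frac{s}{\sqrt{n_0}}\sum_{t=1}^{n_0}G_{\rho_k,t}\,y_{k-t}, \tag{9}
$$

with $(\Delta_Gy)_k=0$ if $\rho_k>m_0$. Only the autoregressive coefficients of (9) are unknown. Let $\|\Delta_G\|_*$ be the supremum of the induced norm over all scheduling signals and horizons.

The gap between the two classes originates in the next lemma.

**Lemma 7.** *Each of the following holds with probability at least $3/4$.*

a) $\|\Delta_G\|_*\le Cs\log N$.

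b) *$(\Delta_Gy)_k=\tilde M(\rho_k)^\top(h*y)_k$, where $|\tilde M|\le1$ and $h$ is a vector filter with lags $1,\dots,n_0$ satisfying*

$$
\|h\|_{H_\infty}\le Cs\sqrt{\min\{m_0,n_0\}+\log N}.
$$

*Proof.* a) Take $s=1$ and split $y$ into blocks of length $n_0$. Each output sample depends on at most two blocks. Up to a factor $\sqrt2$, it therefore suffices to treat one block.

For one block, convolution is cyclic modulo $T=2n_0$. Let $a\in\mathbb C^T$ be the unitary Fourier transform of the zero-padded block, and put $\hat g_{if}=n_0^{-1/2}\sum_tG_{it}e^{-2\pi\mathrm jft/T}$. For every scheduling signal, the output norm is at most

$$
F(G,a)=\Big(\frac1T\sum_{k=0}^{T-1}\max_i\Big|\sum_{f=0}^{T-1}a_f\,\hat g_{if}\,e^{2\pi\mathrm jfk/T}\Big|^2\Big)^{1/2}.
$$

The function $F$ is a seminorm in each argument.

The inner sum equals $G_i\psi_k$, for deterministic vectors $\psi_k\in\mathbb C^{n_0}$ with $T^{-1}\sum_k|\psi_k|^2=|a|^2$. Since $\mathbb E\max_i|G_i\psi_k|^2\le C\log(2m_0)|\psi_k|^2$,

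$$
\mathbb EF(G,a)\le C\sqrt{\log(2m_0)}\,|a|.
$$

Replacing the maximum by a sum and applying Parseval's identity twice gives

$$
F(G,a)\le\sqrt2\,\max_f|a_f|\,\|G\|_F.
$$

Call $a$ an *$\ell$-atom* if it has exactly $\ell$ nonzero entries, each equal to $\pm\ell^{-1/2}$. There are at most $(2T)^\ell$ of these. For each, F1 bounds the probability that $F$ exceeds its mean by $t$ by $e^{-\ell t^2/4}$. Take $t^2=12\log(2T)$ and sum over $\ell$. Except with probability $\sum_{\ell\ge1}(2T)^{-2\ell}<1/4$, all atoms satisfy $F\le C\sqrt{\log N}$.

Let a real vector $a$ have ordered magnitudes $a_1^*\ge\dots\ge a_T^*$, and put $a_{T+1}^*=0$. It is a combination of one $\ell$-atom for each $\ell$, with weights $(a_\ell^*-a_{\ell+1}^*)\sqrt\ell$. These weights sum to

$$
\sum_\ell a_\ell^*\big(\sqrt\ell-\sqrt{\ell-1}\big)\le\sum_\ell\frac{a_\ell^*}{\sqrt\ell}\le|a|\sqrt{1+\log T}.
$$

Applying this to real and imaginary parts gives $F(G,a)\le C|a|\log N$ for all $a$.

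b) Let $h_0$ map $y$ to $n_0^{-1/2}(y_{k-1},\dots,y_{k-n_0})$. Its frequency response has unit length.

If $n_0\le m_0$, put $\lambda=\max_i|G_i|$, and take $h=s\lambda h_0$ and $\tilde M(i)=G_i^\top/\lambda$. By F1, $\lambda\le\sqrt{n_0}+C\sqrt{\log N}$ with the required probability.

Otherwise, take $h=sGh_0$ and let $\tilde M(i)$ be the $i$th unit vector. By Bernstein's inequality for trigonometric polynomials, $\|h\|_{H_\infty}$ is at most twice the largest response on $8n_0$ equidistant frequencies. By F1, that response is at most $s(\sqrt{m_0}+C\sqrt{\log N})$ with the required probability. ∎

Fix $\kappa=10^{-3}$. If $\|\Delta_G\|_*\le\kappa$, then (9) belongs to $\mathcal S$. Indeed, its gain is at most $1/(1-\kappa)$, and initial conditions act as finitely supported inputs.

If $\|h\|_{H_\infty}\le\kappa$ in Lemma 7b), then $\|\Delta_G\|_*\le\kappa$ and (9) belongs to $\mathcal Q$. To see this, take $y=u+w/2$, $\varphi=4h*y$ and $M=\tilde M/2$. Then $\|y\|^2+\|\varphi\|^2\le2\|y\|^2\le\|w\|^2+4\|u\|^2$.

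**Lemma 8.** *Let $s^2\le D/(8N)$. Suppose that, with probability at least $3/4$, model (9) belongs to $\mathcal C$ and $\|\Delta_G\|_*\le\kappa$. Then $\mathcal R(\mathcal C)\ge cs^2$.*

*Proof.* Put $J=\lfloor(N-1)/D\rfloor$, so that $N/4\le JD<N$. For $0\le l<Jm_0$, apply an impulse of height $\sqrt{n_0}$ at time $ln_0$, and set $\rho=1+(l\bmod m_0)$ during the next $n_0$ samples. Then $\|u\|^2=JD$.

The signal $\Delta_Gu$ consists of $J$ copies of each entry of $sG$, and zeros. Hence $G\mapsto\Delta_Gu$ is $s\sqrt J$ times a linear isometry.

Condition $G$ on the assumed event and on $\|G\|_F\le2\sqrt D$. The resulting prior has at most twice the Gaussian density. Put $b=s\sqrt{JD}$. The Neumann series for the response $y_G$ gives

$$
\|y_G-u\|\le4b,\qquad\|y_G-u-\Delta_Gu\|\le4\kappa b.
$$

Let $\mathsf P$ be the law of $(G,y_G+v)$ and $\mathsf Q$ that of $(G,u+v)$. Their relative entropy is at most $8b^2\le D$.

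Let $A$ be the event $\|\hat y-y_G\|\le\kappa b$. On $A$, the matrix $G$ lies in a ball of radius $5\kappa\sqrt D$ whose center is determined by $\hat y$. Comparison with its volume shows that a ball of radius $t\sqrt D$ has Gaussian measure at most $(t\sqrt e)^D$. Under $\mathsf Q$ the data are independent of $G$, so

$$
\mathsf Q(A)\le2(\sqrt e/200)^D\le e^{-4D}.
$$

The data-processing inequality for relative entropy now gives $\mathsf P(A)\le(D+\log2)/(4D)<1/2$. The error is thus at least $\kappa^2b^2/(2N)\ge\kappa^2s^2/8$. ∎

### C. Minimax Rates

One more standard estimate is needed for the upper bounds.

**Lemma 9.** *Let $\tilde y=f+e$, where $e_k$ is $\mathcal N(0,\sigma^2)$ given the past. Let $f,f^1,\dots,f^K$ be predictable and square integrable, and put $h^i=f^i-f$. Then*

$$
\mathbb E\max_i\big(4\langle e,h^i\rangle-\|h^i\|^2\big)\le8\sigma^2\log K.
$$

*The least-squares choice $\hat f$ from this list satisfies*

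$$
\mathbb E\|\hat f-f\|^2\le2\min_i\mathbb E\|h^i\|^2+8\sigma^2\log K.
$$

*Proof.* Each variable $\exp\big((4\langle e,h^i\rangle-\|h^i\|^2)/(8\sigma^2)\big)$ has mean one. Summing over $i$ and applying Jensen's inequality gives the first claim. The second follows from the identity

$$
\|h\|^2=2\big(\|\tilde y-f-h\|^2-\|e\|^2\big)+4\langle e,h\rangle-\|h\|^2. \tag{10}
$$

∎

The main result, Contribution C3, can now be stated.

**Theorem 10.** *For the classes of Section V-B, all $m,n\ge1$ and all $N\ge m+n$,*

$$
c\min\Big\{\frac1{\log N},\sqrt{\frac{m+n}N},\frac{mn}N\Big\}\le\mathcal R(\mathcal Q)\le C\log^2N\,\min\Big\{\sqrt{\frac{m+n}N},\frac{mn}N\Big\},
$$

$$
c\min\Big\{\frac1{\log^2N},\frac{mn}N\Big\}\le\mathcal R(\mathcal S)\le C\min\Big\{1,\frac{mn\log N}N\Big\}.
$$

*Proof.* *Upper bounds.* The estimate $\hat y=0$ gives $\mathcal R(\mathcal S)\le4$. Lemma 5 with $md$ parameters gives a list of $\exp(Cmn\log N)$ sequences that approximates every response in $\mathcal S$ within distance one. By Lemma 9,

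$$
\mathcal R(\mathcal Q)\le\mathcal R(\mathcal S)\le Cmn\log N/N.
$$

The remaining upper bound is Theorem 6.

*Lower bound for $\mathcal S$.* Take $n_0=n$ and $m_0=\min\{m,\lfloor(N-1)/n\rfloor\}$, so that $D\ge\min\{mn,N/4\}$. Lemmas 7a) and 8 apply with $s^2=c\min\{\log^{-2}N,D/N\}$.

*Lower bound for $\mathcal Q$.* Put

$$
\mu=\max\{m,n\},\qquad\nu=\min\big\{m,n,\lfloor\sqrt{(N-1)/\mu}\rfloor\big\}.
$$

Take $(m_0,n_0)=(m,\nu)$ if $m\ge n$, and $(\nu,n)$ otherwise. Then $D=\mu\nu<N$ and

$$
\min\Big\{\frac{mn}N,\frac14\sqrt{\frac{m+n}N}\Big\}\le\frac DN\le\frac1\nu.
$$

For $s^2=c\min\{1/\log N,D/N\}$, this gives $s^2(\nu+\log N)\le2c$. Lemmas 7b) and 8 therefore apply. ∎

For example, let $m=n$ and $N\approx n^{3/2}$, so that there are far fewer samples than coefficients. With a quadratic certificate, the error is $n^{-1/4}$ up to logarithms. With stability and the same gain bound alone, every estimator has worst-case error at least $c/\log^2n$.

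Theorem 10 also limits possible improvements of Theorem 3.

**Corollary 11.** *Let $m=n\ge2$. Suppose that, for each $\rho$ and each $u$ with $\|u\|^2\le N$, every response in $\mathcal C$ is within $\varepsilon\sqrt N$ of the response of an order-$n$ model with $r\ge1$ scheduling variables.*

a) *If $\mathcal C=\mathcal S$, $N=2n^2$ and $\varepsilon\le c/\log n$, then $r\ge cn/\log^3n$.*

b) *If $\mathcal C=\mathcal Q$, $N=2n^3$ and $\varepsilon\le c/\sqrt n$, then $r\ge cn/\log n$.*

*Proof.* Lemmas 5 and 9, applied to the approximants, give $\mathcal R(\mathcal C)\le4\varepsilon^2+Crn\log N/N$. Theorem 10 gives $\mathcal R(\mathcal C)\ge c/\log^2n$ in case a), and $\mathcal R(\mathcal C)\ge c/n$ in case b). ∎

Thus Theorem 3 fails for merely stable models, and its factor $\varepsilon^{-2}$ is optimal up to logarithms.

**Remark 12.** The IO structure is also essential. Let $\mathbf e_i$ be the unit vectors of $\mathbb R^m$, let $s_{il}\in\{-1,1\}$ be unknown, and consider

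$$
x'_{k+1}=\tfrac12\mathbf e_{\rho_k}u_k,\qquad x''_{k+1}=\tfrac12\operatorname{diag}(s_{\rho_k,1},\dots,s_{\rho_k,m})\,x'_k,\qquad y_k=\tfrac12\mathbf e_{\rho_k}^\top x''_k.
$$

This state-space model has order $2m$, and its full system matrix has norm $\frac12$. Scheduling $(l,i,l)$ with input $(\sqrt3,0,0)$ produces the output $(0,0,\sqrt3s_{il}/8)$. Concatenating all $m^2$ such experiments shows each sign exactly once in unit noise. The minimax error is therefore still bounded below by a constant at $N=3m^2$.

### D. Convex Estimation in Closed Loop

Minimizing $V_N$ is a nonconvex problem. For equation-error data, the dependence on $m+n$ is attained by a convex one, which gives Contribution C4.

Let $\mathbb P=\{1,\dots,m\}$ and

$$
y_k=\theta(\rho_k)^\top z_k+e_k,
$$

where $z_k$ contains the measured outputs. The signals $u_k$ and $\rho_k$ may depend on the past. The noise $e_k\sim\mathcal N(0,\sigma^2)$ is independent of the past and of $(u_k,\rho_k)$.

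Assume that $\theta$ has a $(\Gamma,\gamma)$-certificate and that $\mathbb E\|u\|^2\le N\bar u^2$. Let a known $R\ge1$ bound $|\theta_0|$, $\alpha\|X\|_F$ and all $(\mathbb E|z_k|^2)^{1/2}/\sigma$. For an integer $3\le r\le N$, consider the semidefinite program

$$
\begin{aligned}
\min_{\vartheta_0,\dots,\vartheta_m,W}\quad&\sum_k(y_k-\vartheta_{\rho_k}^\top z_k)^2+\frac1r\sum_kz_k^\top Wz_k\\
\text{s.t.}\quad&(\vartheta_i-\vartheta_0)(\vartheta_i-\vartheta_0)^\top\preceq W\ \ \forall i,\qquad|\vartheta_0|\le R,\qquad\operatorname{tr}W\le R^2.
\end{aligned} \tag{11}
$$

The penalty measures an ellipsoid that contains all coefficient vectors.

**Theorem 13.** *Under these assumptions, the following hold.*

a) *If $\gamma<1$, any minimizer of (11) satisfies*

$$
\frac1N\mathbb E\sum_k\big((\hat\vartheta_{\rho_k}-\theta(\rho_k))^\top z_k\big)^2\le C\,\frac{\sigma^2+\Gamma^2\bar u^2}{(1-\gamma)\,r}+C\sigma^2r\,\frac{(m+n)\log(RN)}N.
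$$

b) *For any $\gamma\le1$, least squares over a finite set of models (2), depending only on $m,n,r,R,N$, satisfies the same bound without the factor $1/(1-\gamma)$.*

*Proof.* The data solve (3) with $w_k=M(\rho_k)^\top\varphi_k+e_k/\alpha$. Taking expectations in (4) gives

$$
\alpha^2\,\mathbb E\sum_k\big(|\varphi_k|^2-(M(\rho_k)^\top\varphi_k)^2\big)\le N(\sigma^2+\Gamma^2\bar u^2). \tag{12}
$$

Put $B=\lceil10RN\rceil$. Let $\mathcal L$ consist of the models (2) whose entries $\theta_0,t_l,\zeta_l(i)$ lie in $B^{-3}\mathbb Z\cap[-B,B]$. Then $\log|\mathcal L|\le Cr(m+n)\log(RN)$.

Rounding entries in $[-B,B]$ to adjacent grid points moves each coefficient vector by at most $3r\sqrt d/B^2$. The squared change in the prediction sequence is thus at most $\Xi=9r^2dB^{-4}\sum_k|z_k|^2$, and $\mathbb E\Xi\le\sigma^2$.

a) The argument uses Maurey's random sparsification [15]. Write $\hat\vartheta_i-\hat\vartheta_0=\hat W^{1/2}\hat M_i$ with $|\hat M_i|\le1$. For independent uniform sign vectors $\xi_l\in\{-1,1\}^d$, set

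$$
t_l=\hat W^{1/2}\xi_l,\qquad\zeta_l(i)=\xi_l^\top\hat M_i/r.
$$

Round these entries and those of $\hat\vartheta_0$ independently and without bias. Given the data, the result is a random member of $\mathcal L$ whose mean prediction is that of $\hat\vartheta$. Since $\operatorname{Var}\big((\xi_l^\top a)(\xi_l^\top b)\big)\le2|a|^2|b|^2$, its total prediction variance is at most $\frac2r\sum_kz_k^\top\hat Wz_k+\Xi$.

Put $h_k=(\hat\vartheta_{\rho_k}-\theta(\rho_k))^\top z_k$, and let $Z$ be the maximum in Lemma 9 for the list $\mathcal L$. Averaging over the random member gives

$$
4\langle e,h\rangle-\|h\|^2\le Z+\Xi+\frac2r\sum_kz_k^\top\hat Wz_k.
$$

The true model is feasible in (11) with $W=\alpha^2X^\top X$. Optimality and (10) therefore give

$$
\|h\|^2\le\frac2r\alpha^2\|\varphi\|^2+Z+\Xi.
$$

By (12), $\alpha^2\mathbb E\|\varphi\|^2\le N(\sigma^2+\Gamma^2\bar u^2)/(1-\gamma^2)$. Lemma 9 bounds $\mathbb EZ$, which proves a).

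b) Let $G\in\mathbb R^{r\times d}$ be standard Gaussian and independent of the data. Keep the true $\theta_0$, take the rows of $\alpha GX$ as the $t_l^\top$, and put

$$
\zeta(i)=\frac{|M(i)|^2}{|GM(i)|^2}\,GM(i),
$$

with $\zeta(i)=0$ if $M(i)=0$.

This model reproduces exactly the contribution of the component of $\varphi_k$ along $M(\rho_k)$. Its prediction error is $\alpha\zeta(\rho_k)^\top G\varphi_k^\perp$, where $\varphi_k^\perp$ is the orthogonal component. Given the data, $G\varphi_k^\perp$ is independent of $GM(\rho_k)$. Also, the inverse of a $\chi_r^2$ variable has mean $1/(r-2)$. The mean-square error over $G$ is therefore

$$
\frac{\alpha^2|M(\rho_k)|^2|\varphi_k^\perp|^2}{r-2}\le\frac{\alpha^2\big(|\varphi_k|^2-(M(\rho_k)^\top\varphi_k)^2\big)}{r-2}.
$$

By (12) and Markov's inequality, some fixed $G$ has expected total error at most $4N(\sigma^2+\Gamma^2\bar u^2)/(r-2)$, while $\|G\|_F^2\le4rd$ and $\sum_i|\zeta(i)|^2\le4m$. The entries of the resulting model lie in $[-B,B]$. Rounding it into $\mathcal L$ and applying Lemma 9 proves b). ∎

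Optimizing over $r$ gives the rate $\sqrt{(m+n)\log(RN)/N}$, whenever this quantity is at most one. For $u=0$, the bound in b) involves neither $\Gamma$ nor $\gamma$. By Lemma 2, it then covers every QS autoregression, with the model entering only through $\log R$. The two estimates of Theorem 13 are predictors and are not guaranteed to be stable themselves.

## VI. Conclusion

For scalar LPV-IO models, a quadratic gain certificate with a fixed margin limits the complexity of the scheduling dependence. Along prescribed trajectories, logarithmically many scheduling variables suffice. Up to logarithmic factors, the data needed for a given in-sample accuracy then grow with the sum of the order and the number of basis functions. Stability alone improves on the rate given by their product by at most logarithmic factors. The conservatism of the parameterizations in [1], [2] thus has a quantifiable statistical benefit.

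It remains open whether a single reduced model of polylogarithmic dimension can be accurate for all scheduling signals over $m$ operating points. It is also open whether the margin is needed for the simulation error, and whether the output-error rate can be attained in polynomial time.
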